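\documentclass[prl,reprint,a4paper,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator\tr{Tr}
\def\dcl{\delta^{\rm Cl}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\cC{{\cal C}}

\begin{document}

\title{Non-Clifford gates can save exponentially many samples\\ in shallow shadow tomography without clean ancillas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clifford measurements are optimal for memoryless Pauli shadow tomography when the frustration graph is perfect, and when measurements act on disjoint pairs of qubits. We ask what remains of this optimality when the limited resource is circuit depth. Each copy passes through a shallow circuit and is read out, and any spare qubits are uninitialised. We construct commuting Pauli observables on $n$ qubits that one constant-depth circuit measures simultaneously, so that $O(n)$ copies suffice at fixed accuracy. Adaptive strategies with constant-depth Clifford circuits need $2^{\Omega(n)}$ copies, even with all-to-all connectivity, and $2^{\Omega(\sqrt n)}$ copies up to depth $\frac1{24}\log_2 n$. On a processor made of nine planar chips, fifteen commuting observables can be measured together at constant depth, whereas Clifford gates need depth $\Omega(\sqrt n)$. We also prove a converse for the square lattice with all neighbours coupled. There, given a constant number of spare qubits per site, any set of Pauli observables that can be learned at polylogarithmic depth from quasipolynomially many copies can be learned in this way with Clifford gates alone.
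\end{abstract}

\maketitle

{\it Introduction.---}
Many uses of a quantum processor end with the same task: a list of Pauli expectation values has to be estimated from as few copies of a state as possible~\cite{Aaronson,HKP}. If each copy is measured once and then discarded, the cost is governed by one minimax parameter, which depends on the list and on the available measurements~\cite{CGY}. In practice these measurements are usually Clifford circuits followed by a readout, and noise keeps the circuits shallow~\cite{Bertoni}.

Xu {\it et al.}~\cite{Xu26} gave strong grounds for the choice of Clifford gates. They proved it optimal whenever the frustration graph, which records the anticommuting pairs, is perfect or, more generally, $\hbar$-perfect~\cite{Xu25}. They also proved it optimal for every list when the measurement factorizes into blocks of at most two qubits. As the next target they name processors with a fixed connectivity map. On such a processor the natural constraint is depth, and from the second layer on the gates overlap, so that no block structure is left. Do Clifford gates remain optimal, at least up to a moderate overhead?

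In this work we show that, without initialised ancillas, the answer depends on the geometry of the device. With all-to-all connectivity, and on certain processors made of several planar chips, shallow Clifford circuits lose an exponential factor in sample complexity. This happens for {\it commuting} observables, whose frustration graph has no edges at all. On a single square lattice with a few uninitialised spare qubits per site, the loss at polylogarithmic depth is at most quasipolynomial, for every list of observables.

At unlimited depth, any gap between Clifford and general measurements comes from anticommutation, as for the antiheptagon~\cite{Xu24} and the examples of Ref.~\cite{Stempin}. The precursors of our effect lie instead in the theory of topological phases. Fidkowski, Haah and Hastings~\cite{FHH} found Clifford cellular automata in five and more dimensions that are shallow circuits once non-Clifford gates are admitted, and argued that geometrically local Clifford gates do not suffice. Their example suggested our construction. Reference~\cite{Anom} finds symmetries, given by Clifford unitaries, that admit short-range entangled states but no states prepared by finite-depth Clifford circuits on the lattice. In our case the operators are plain Pauli strings, the Clifford circuit may have any connectivity, and the bound covers circuits that measure only an exponentially small part of the list. We know of no earlier version of the converse for the square lattice.

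\subsection*{Sample complexity at limited depth}

{\it Devices and circuits.---}
A device is a graph with $n$ sites. Each site holds one qubit of the unknown state $\rho$, and possibly some {\it spare} qubits. Spare qubits are uninitialised, that is, maximally mixed, unless we call them {\it clean}. Two-qubit gates act within a site or between adjacent sites, and single-qubit gates do not count towards the depth. In each round a circuit $U$ of depth at most $D$, where $D\ge1$, is applied to a fresh copy, and all qubits are read out in the computational basis. The circuit may depend on earlier outcomes. We say that $U$ {\it measures} a Pauli observable $S$ if $USU^\dagger$ is diagonal.

{\it Sample complexity parameter.---}
For a list $\cS=\{S_1,\dots,S_v\}$ of nontrivial Pauli observables, let
\begin{equation}\label{eq:delta}
\delta_D(\cS)=\min_{w}\max_U\sum\nolimits_i w_i\,\mathbb E_x\langle x|US_iU^\dagger|x\rangle^2 ,
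\end{equation}
where $w$ is a probability vector and $x$ is a uniform bit string. Define $\dcl_D(\cS)$ in the same way, with $U$ built from Clifford gates. For such $U$, the average over $x$ is $1$ if $U$ measures $S_i$ and $0$ otherwise.

These parameters determine the cost of estimating all $\tr(S_i\rho)$ to accuracy $\epsilon<1/3$. Indeed, Chen, Gong and Ye~\cite[Thm.~1]{CGY} proved the following for any family of single-copy measurements $\{F_s\}$ in dimension $d$. Put
\begin{equation}\label{eq:master}
\delta=\min_w\max_{\{F_s\}}\sum_i w_i\sum_s\frac{\tr(S_iF_s)^2}{d\,\tr F_s}.
\end{equation}
Then every adaptive strategy needs $\Omega(1/(\epsilon^2\delta))$ copies, and $O(\log v/(\epsilon^2\delta))$ copies suffice if the family is closed under Pauli conjugation. Equation~\eqref{eq:delta} is the case of our circuits, with the spare qubits included in the register. The lower bound only uses the states $\mathbb I/d$ and $(\mathbb I+3\epsilon S_i)/d$, in which the spare qubits are maximally mixed.

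\subsection*{Commuting observables that need magic}

Our first example has its qubits on the $n=6m^4$ faces of a periodic four-dimensional lattice. Throughout, $c$, $C$ and $D_0$ denote positive absolute constants.

\begin{theorem}\label{thm:all}
For every large $m$ there is a group of commuting Pauli observables, generated by a translation-invariant set of local strings, whose nontrivial elements $\cS_n$ satisfy the following.
\begin{enumerate}
\item[(a)] One geometrically local circuit of depth $D_0$, made of Clifford and controlled-$S$ gates and using no spare qubits, measures all of $\cS_n$. Hence $\delta_{D_0}(\cS_n)=1$.
\item[(b)] A Clifford circuit of depth $D$, with arbitrary connectivity and any number of uninitialised spare qubits, measures at most a fraction $2^{-t}$ of $\cS_n$, where $t=\lfloor cn\,2^{-12D}\rfloor$. Hence $\dcl_D(\cS_n)\le2^{-t}$.
\end{enumerate}
\end{theorem}

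Thus $O(n/\epsilon^2)$ copies suffice with controlled-$S$ gates. Clifford strategies need $2^{\Omega(n)}/\epsilon^2$ copies at any constant depth, and $2^{\Omega(\sqrt n)}/\epsilon^2$ copies for $D\le\frac1{24}\log_2n$. The gap survives a sublinear supply of extra resources, and it is also visible on short lists.

\begin{corollary}\label{cor:trade}
Let $\cS_n$ and $t$ be as in Theorem~\ref{thm:all}, with arbitrary connectivity.
\begin{enumerate}
\item[(a)] If every round uses depth $D$, at most $k_1$ clean qubits in the state $|0\rangle$ and at most $k_2$ non-Clifford gates, then $\cS_n$ requires $\Omega(2^{t-k_1-4k_2}/\epsilon^2)$ copies.
\item[(b)] For $2\le v\le 2^{t/2}$, some list of $v$ elements of $\cS_n$ has $\dcl_D=O(2^D\log n/v)$.
\end{enumerate}
\end{corollary}

On the lists in (b), constant-depth Clifford circuits gain only a factor $O(\log n)$ in the sample complexity parameter over measuring one observable at a time.

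The proofs are in Supplemental Material (SM) Secs.~\ref{sec:A} and~\ref{sec:B}. The observables are membrane operators $P(a)$, one for each closed surface $a$ that bounds. The circuit in (a) applies a phase with values in $\{\pm1,\pm i\}$, which is a local version of the Pontryagin square~\cite{Whitehead}.

For (b) we use nine open membranes that meet at a point. They form the product of two copies of the three-legged junction with which Levin and Wen detect fermions~\cite{LW}. Equivalently, they form the cone over the nonplanar graph $K_{3,3}$. Among the eighteen pairs of membranes that belong to disjoint edges of $K_{3,3}$, an odd number anticommute, much as in van Kampen's crossing argument~\cite{vK}. A Clifford circuit splits this parity into one contribution per output qubit. If the circuit is shallow and measures too many observables, then for a suitable random junction every contribution vanishes.

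The same obstruction can be realized with planar hardware.

\begin{theorem}\label{thm:chips}
For every large $\ell$ there is a device with $n=\Theta(\ell^2)$ qubits and bounded degree that consists of nine rectangular chips with short-range couplers, joined only near their rims. It carries fifteen commuting Pauli observables that one circuit of depth $D_0$ measures together. No Clifford circuit on this device of depth at most $c\ell$ does so, with any number of uninitialised spare qubits per site. On $k$ disjoint copies of the device, the nontrivial elements of the generated group have $\delta_{D_0}=1$ and $\dcl_{c\ell}\le2^{-k}$.
\end{theorem}

The proof is in SM Sec.~\ref{sec:C}.

\subsection*{Clifford strategies on the square lattice}

Both examples rest on a nonplanar junction. The next result shows that no comparable separation exists on a single planar lattice, whether or not the observables commute.

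\begin{theorem}\label{thm:plane}
Let the device be a rectangle of the square lattice with all neighbouring sites coupled and $q$ qubits per site. Allow Clifford circuits $O(q)$ further uninitialised spare qubits per site. For every list $\cS$ of Pauli observables the following hold.
\begin{enumerate}
\item[(a)] If one circuit of depth $D$ measures all of $\cS$, then so does a Clifford circuit of depth $O(qD^2)$.
\item[(b)] In general $\dcl_\Lambda(\cS)\ge2^{-\Lambda}$ for some
\[
\Lambda\le{\rm poly}\big(q,D,\log n,\log[1/\delta_D(\cS)]\big).
\]
\end{enumerate}
\end{theorem}

Chains are included as rectangles of height one. For constant $q$, part (b) says that the lists learnable at polylogarithmic depth from quasipolynomially many copies are the same with and without magic. The construction is given in SM Secs.~\ref{sec:D} and~\ref{sec:E}. Its steps are:
\begin{enumerate}
\item A Pauli string with a large expectation value in a shallow state is an approximate local symmetry of that state, except near a few defects. We sort the strings by their defects.
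\item A quadratically convergent averaging step, in the spirit of Kazhdan's correction of approximate representations~\cite{Kazhdan}, makes the symmetry almost exact.
\item The symmetry acts projectively along each horizontal cut, as in the theory of symmetry-protected phases~\cite{EN}. Because the cut is a line, its commutation form splits into local pieces.
\item Spare qubits carry these pieces between neighbouring cells. Afterwards the strings commute within every cell, and a block-local Clifford measurement of the kind used in Ref.~\cite{Xu26} completes the circuit.
\end{enumerate}

\subsection*{Application: Ground states of stabilizer Hamiltonians}

Take minus the sum of the local generators in Theorem~\ref{thm:all}, with the signs fixed in SM Sec.~\ref{sec:A}. This commuting Pauli Hamiltonian has a ground state of circuit depth $D_0$. Yet no Clifford circuit of depth $D\le\frac1{12}\log_2(cn)$ prepares any ground state from $|0\cdots0\rangle$. This holds with all-to-all connectivity and with any number of ancillas that are discarded at the end. Indeed, the inverse of such a circuit would measure all of $\cS_n$, whereas $t\ge1$. So a depth lower bound proved within the stabilizer formalism need not hold for general circuits, even for a stabilizer Hamiltonian.

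{\it Conclusion and outlook.---}
At limited depth and without clean ancillas, the frustration graph no longer decides whether Clifford measurements are optimal. Non-Clifford gates can save an exponential number of copies for commuting observables, with all-to-all connectivity or on coupled planar chips. On one square lattice with spare qubits, their advantage is limited by Theorem~\ref{thm:plane}.

The restriction on ancillas is essential. With $\Theta(n)$ clean qubits, ordinary syndrome extraction measures $\cS_n$ at constant depth, so Corollary~\ref{cor:trade}(a) gives the right order for both resources. Our constants are not optimized, and we have not treated noise. It remains open whether the spare qubits in Theorem~\ref{thm:plane} can be removed, and whether the loss in its part (b) can be made polynomial. The cubic lattice with all neighbours coupled lies between our positive and negative results and is also open.

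\onecolumngrid
\setcounter{secnumdepth}{4}
\renewcommand\thesection{\Alph{section}}
\renewcommand\thesubsection{\arabic{subsection}}
\section*{Supplemental Material}

Section~\ref{sec:A} constructs the observables and their constant-depth measurement. Section~\ref{sec:B} proves the lower bounds for arbitrary connectivity, and Sec.~\ref{sec:C} treats the nine-chip device. Sections~\ref{sec:D} and~\ref{sec:E} prove Theorem~\ref{thm:plane} and are independent of the others.

Pauli strings modulo phases form a vector space over $\mathbb F_2$. We write $\omega(P,P')=1$ if $P$ and $P'$ anticommute and $\omega(P,P')=0$ otherwise. Subsets are identified with their indicator vectors over $\mathbb F_2$. All distances are in the maximum norm, and the values of $c$ and $C$ may change from line to line.

\section{The observables and their measurement}\label{sec:A}

\subsection{A family of phase states}

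\begin{lemma}\label{lm:phase}
Let $L,H,s$ be integer matrices with $L-L^T=H^TsH$, where $L$ is $n\times n$. For $z\in\{0,1\}^n$ put
\[
\Phi(z)=z^TLz+[Hz]^TsHz ,
\]
where $[\,\cdot\,]$ reduces each entry modulo $2$ to $\{0,1\}$. For $a\in\{0,1\}^n$ put $P(a)=i^{a^TLa}X^aZ^{La}$. If $Ha\equiv0\pmod 2$, then $P(a)$ fixes the state $\psi=2^{-n/2}\sum_zi^{\Phi(z)}|z\rangle$.
\end{lemma}

\begin{proof}
Write $z\oplus a=z+v$ over the integers. Then $v=a-2e$ for an integer vector $e$, so $Hv$ is even and $[H(z+v)]=[Hz]$. Using $v^TLz=z^TLv-(Hz)^TsHv$, we get
\[
\Phi(z+v)-\Phi(z)=v^TLv+2z^TLv+([Hz]-Hz)^TsHv\equiv v^TLv+2z^TLa\pmod4 ,
\]
because $[Hz]-Hz$ and $Hv$ are both even. Moreover, modulo $4$,
\[
v^TLv\equiv a^TLa-2a^T(L-L^T)e=a^TLa-2(Ha)^TsHe\equiv a^TLa .
\]
Hence $i^{\Phi(z\oplus a)}=i^{a^TLa}(-1)^{z^TLa}i^{\Phi(z)}$, which is the claim.
\end{proof}

These $P(a)$ are therefore Hermitian and commute. Every state $Z^x\psi$ is a joint eigenvector. So all of them are measured by the unitary that applies ${\rm diag}(i^{-\Phi})$ and then a Hadamard gate on every qubit.

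\subsection{A local solution in four dimensions}

Consider forms $u=\sum_Iu_Ie_I$, where $I\subseteq\{1,2,3,4\}$, the $e_I$ are the standard basis of the exterior algebra, and each $u_I$ is an integer function on $\mathbb Z_{2m}^4$. Let $y_i$ shift the argument by one unit in direction $i$. A bar denotes the substitution $y_i\mapsto y_i^{-1}$ for all $i$. Put
\[
\Delta_i=y_i-y_i^{-1},\qquad y=y_1y_2y_3y_4,\qquad d=\sum\nolimits_i\Delta_i\,e_i\wedge .
\]
Then $d^2=0$. The contraction $\iota_i$ with the $i$th direction obeys $\iota_id+d\iota_i=\Delta_i$. For $h=(h_1,\dots,h_4)$ write $\iota_h=\sum_ih_i\iota_i$. We use the monomials
\[
h_i=\prod_{k<i}y_k^{-1}\prod_{k>i}y_k,\qquad
\mu_{ij}=\prod_{k<i}y_k^{-1}\prod_{i<k<j}y_k\prod_{k>j}y_k^{-1}\quad(i<j).
\]
Telescoping gives $\sum_ih_i\Delta_i=y-\bar y$ and $h_i-\bar h_i=\sum_{j>i}\mu_{ij}\Delta_j-\sum_{j<i}\mu_{ji}\Delta_j$. Put $\iota_\mu=\sum_{i<j}\mu_{ij}\iota_i\iota_j$. Since $[\iota_i\iota_j,d]=\Delta_j\iota_i-\Delta_i\iota_j$, these two identities read
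\begin{equation}\label{eq:homotopy}
d\iota_h+\iota_hd=y-\bar y,\qquad \iota_h-\iota_{\bar h}=\iota_\mu d-d\iota_\mu .
\end{equation}

Let $\langle u,v\rangle$ be the coefficient of $e_{1234}$ in $u\wedge v$, summed over all points. For $2$-forms $u,v$, a $1$-form $\alpha$ and a $3$-form $B$, summation by parts gives
\[
\langle v,yu\rangle=\langle u,\bar yv\rangle,\qquad
\langle\alpha,du\rangle=-\langle du,\alpha\rangle=\langle u,d\alpha\rangle,\qquad
\langle v,\iota_hB\rangle=-\langle\iota_{\bar h}v,B\rangle .
\]
Define $L(u,v)=\langle u,(y-\iota_hd)v\rangle$. Then $L(v,u)=\langle u,(\bar y+d\iota_{\bar h})v\rangle$, and Eq.~\eqref{eq:homotopy} yields
\begin{equation}\label{eq:LL}
L(u,v)-L(v,u)=\langle u,d(\iota_h-\iota_{\bar h})v\rangle=\langle u,d\iota_\mu dv\rangle=-\langle du,\iota_\mu dv\rangle .
\end{equation}

Call a point of $\mathbb Z_{2m}^4$ an edge, a face or a cube if it has exactly one, two or three odd coordinates. These points are the centres of the cells of a hypercubic lattice with $n=6m^4$ faces. We identify a function on cells with the form whose component $u_I$ is supported on the points that are odd exactly in the directions $I$. Then $d$ is the usual coboundary. We put a qubit on each face. Restricted to functions on faces, Eq.~\eqref{eq:LL} is the hypothesis of Lemma~\ref{lm:phase}, with $H=d$. For sets of faces $a,a'$ we have, modulo $2$,
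\begin{equation}\label{eq:mod2}
a^TLa'=\#\{p\in a:\ p+(1,1,1,1)\in a'\}+\langle a,\iota_hda'\rangle .
\end{equation}
The last term vanishes if $a$ is at distance greater than $1$ from the mod-$2$ coboundary of $a'$.

From now on $d$ is taken modulo $2$. We define
\[
\cS_n=\{P(d\lambda):\ \lambda\text{ a set of edges},\ d\lambda\neq0\}.
\]
The strings $P(d\lambda)$ for single edges $\lambda$ are local and generate this group.

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
The function $\Phi$ is a signed sum of terms $z_jz_k$ and $[Hz]_rz_k$. Each term involves qubits at mutual distance at most $3$, and each qubit occurs in $O(1)$ terms. A term $z_jz_k$ is implemented by a power of a controlled-$S$ gate, or of an $S$ gate if $j=k$. For $[Hz]_rz_k$, compute the parity $[Hz]_r$ with CNOT gates on one of its qubits other than $k$, apply a power of controlled-$S$, and undo the CNOT gates. If the parity involves only one qubit, the term is already of the first kind. The resulting diagonal unitaries commute and can be arranged in $O(1)$ layers.
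\end{proof}

\section{Lower bounds for arbitrary connectivity}\label{sec:B}

\subsection{The junction identity}

In a two-dimensional factor of the lattice, fix a point $o$ with both coordinates odd, and a length $\ell\ge1$ that is small compared with $m$. Define three sets of edges, the {\it legs},
\[
\gamma_1=o+\{(2k-1,0)\}_{k=1}^{\ell},\qquad
\gamma_2=o+\{(0,2k-1)\}_{k=1}^{\ell},\qquad
\gamma_3=o+\{(-1-k,-k)\}_{k=0}^{2\ell-1}.
\]
They are paths on the dual lattice, with $d\gamma_i=\{o,o_i\}$, where $o_i-o$ equals $(2\ell,0)$, $(0,2\ell)$ and $(-2\ell,-2\ell)$, respectively. Put $\hat\gamma_i=\sum_{i'\ne i}\gamma_{i'}$. Then $d\hat\gamma_i=\{o_{i'}:i'\ne i\}$ is at distance at least $2\ell$ from $\gamma_i$.

Take legs $\gamma'_j$ with centre $o'$ and the same length in the other two-dimensional factor. The {\it junction} consists of the nine sets of faces $\sigma_{ij}=\gamma_i\times\gamma'_j$. We also put
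\[
\hat\sigma_{ij}=\hat\gamma_i\times\hat\gamma'_j=\sum_{i'\ne i,\ j'\ne j}\sigma_{i'j'},\qquad\text{so that}\qquad
d\hat\sigma_{ij}=d\hat\gamma_i\times\hat\gamma'_j+\hat\gamma_i\times d\hat\gamma'_j .
\]

Let $V$ be a Clifford unitary on the data and spare qubits. For every qubit $u$ put $K_u=V^\dagger Z_uV$ and $J_u=V^\dagger X_uV$. Then $V$ measures a Pauli string exactly if the string commutes with every $K_u$. For a Pauli string $K$, define the set of faces $\kappa(K)$ by $\omega(P(a),K)=a\cdot\kappa(K)$ for all sets of faces $a$.

\begin{lemma}\label{lm:junction}
For every Clifford unitary and every junction, $\sum_uY_u=1$ in $\mathbb F_2$, where
\[
Y_u=\sum_{i,j=1}^3\big(\hat\sigma_{ij}\cdot\kappa(K_u)\big)\big(\sigma_{ij}\cdot\kappa(J_u)\big).
\]
\end{lemma}

\begin{proof}
The $K_u,J_u$ form a symplectic basis, so
\[
\omega(P,P')=\sum\nolimits_u\big[\omega(P,K_u)\,\omega(P',J_u)+\omega(P,J_u)\,\omega(P',K_u)\big].
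\]
Hence $\sum_uY_u$ is the sum of $\omega(P(\sigma_{ij}),P(\sigma_{i'j'}))$ over the eighteen unordered pairs with $i\ne i'$ and $j\ne j'$. Since $\omega(P(a),P(a'))=a^TLa'+a'^TLa$, this equals $\sum_{i,j}\sigma_{ij}^TL\hat\sigma_{ij}$.

The set $d\hat\sigma_{ij}$ is at distance at least $2\ell$ from $\sigma_{ij}$, so the last term in Eq.~\eqref{eq:mod2} drops out. The remaining count factorizes over the two planes. In each plane it is the number of ordered pairs of edges on different legs whose difference is $(1,1)$. Such a pair has equal values of the first coordinate minus the second. Relative to $o$, this value is positive on $\gamma_1$, equals $1-2k$ on $\gamma_2$, and equals $-1$ on $\gamma_3$. So the only pair is $(-1,0)\in\gamma_3$ and $(0,1)\in\gamma_2$, and the total is $1\cdot1$.
\end{proof}

\subsection{A random junction}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
Let $V$ have depth $D$, and put $W=C2^D$. Conjugation by $V$ or $V^\dagger$ multiplies the weight of a string by at most $2^D$, and $L$ has $O(1)$ nonzero entries per row and column. Therefore $|\kappa(K_u)|\le W$. A face $f$ lies in $\kappa(J_u)$ only if $VP(f)V^\dagger$ acts on $u$, so $\sum_u|\kappa(J_u)|\le nW$. Neither bound depends on the number of spare qubits.

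Let $\partial$ be the mod-$2$ boundary, the transpose of $d$. We have $\omega(P(d\lambda),K_u)=\lambda\cdot\partial\kappa(K_u)$. Hence the measured subgroup has index $2^{t'}$, where $t'$ is the rank of the vectors $\partial\kappa(K_u)$. We must show $t'\ge t$. Put $R=\lceil C_0W^3\rceil$, with a large constant $C_0$ chosen below. We may assume $R\le m/100$, since otherwise $t=0$ for small enough $c$.

{\it Filling the cycles.}
Choose a basis among the $\partial\kappa(K_u)$, and call an edge {\it bad} if it occurs in a basis vector. There are at most $4Wt'$ bad edges, and every $\partial\kappa(K_u)$ consists of bad edges. Let $\Xi$ be the set of faces within distance $2W+1$ of a bad edge. Then $|\Xi|\le CW^5t'$.

Split $\kappa(K_u)$ into connected components, where faces are adjacent if they share an edge. Each component has diameter at most $2W$, and different components have disjoint boundaries. So a component with nonzero boundary lies in $\Xi$. Any other component is a cycle contained in a box of side $O(W)$, and it is the boundary of at most $CW$ cubes per face. To see this, sweep the cycle onto one side of the box in three coordinate directions in turn. A sweep uses $O(W)$ cubes per face and does not increase the number of faces, and after three sweeps no face is left. Thus there is a set of cubes $c_u$ with
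\[
|c_u|\le CW^2,\qquad \kappa(K_u)+\partial c_u\subseteq\Xi .
\]

{\it Choosing the junction.}
Pick $o$ and $o'$ independently and uniformly among the $m^2$ possible points, and pick $\ell$ uniformly in $\{R+1,\dots,2R\}$. A fixed face lies in the junction with probability at most $CR^2/n$. For a fixed cube $e$ and a fixed face $f$ we claim
\begin{equation}\label{eq:spread}
\Pr\big[e\in d\hat\sigma_{ij}\text{ and }f\in\sigma_{ij}\text{ for some }i,j\big]\le\frac{C}{nR}.
\end{equation}
A point of $\gamma_1$, or its endpoint $o_1$, determines the second coordinate of $o$. For $\gamma_2$ it determines the first coordinate, and for $\gamma_3$ the difference of the two. So points on two different legs determine the centre, and an endpoint then determines $\ell$. In the event of Eq.~\eqref{eq:spread}, the projections of $e$ and $f$ lie on different legs in both planes, and in one plane the projection of $e$ is an endpoint. Hence only $O(1)$ of the $m^4R$ triples $(o,o',\ell)$ contribute, which proves the claim.

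If the junction avoids $\Xi$, then $\hat\sigma_{ij}\cdot\kappa(K_u)=d\hat\sigma_{ij}\cdot c_u$. In that case $Y_u\ne0$ requires the event of Eq.~\eqref{eq:spread} for some $e\in c_u$ and $f\in\kappa(J_u)$. By Lemma~\ref{lm:junction}, some $Y_u$ is nonzero for every junction. The union bound gives
\[
1\le|\Xi|\,\frac{CR^2}{n}+\sum_u|c_u|\,|\kappa(J_u)|\,\frac{C}{nR}\le\frac{CW^5R^2t'}{n}+\frac{CW^3}{R}.
\]
Choose $C_0$ so that the last term is at most $1/2$. Then $t'\ge n/(CW^{11})\ge t$. Removing the identity does not increase the measured fraction. Uniform weights in Eq.~\eqref{eq:delta} now give $\dcl_D\le2^{-t}$.
\end{proof}

\subsection{Extra resources and short lists}

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
(a) Let $V$ be the circuit $U$ with its non-Clifford gates deleted. Expand each deleted gate in Pauli strings and move these to the start of the circuit. This writes $U=VA$, where $A$ is a linear combination of strings from a subspace of dimension at most $4k_2$. Let $\cal K$ be the span of the $K_u$. Let ${\cal K}'$ be the span of $\cal K$, that subspace, and the operators $Z$ on the clean qubits. Then $\cal K$ has index at most $2^{k_1+4k_2}$ in ${\cal K}'$.

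The projectors $U^\dagger|x\rangle\langle x|U$ and the initial state of the clean qubits are combinations of strings in ${\cal K}'$. So for $S_i\notin{\cal K}'$ all traces $\tr(S_iF_s)$ in Eq.~\eqref{eq:master} vanish. For any other $S_i$, the sum over $s$ is at most $1$. The strings in $\cal K$ are those measured by $V$, so by Theorem~\ref{thm:all} at most a fraction $2^{k_1+4k_2-t}$ of $\cS_n$ lies in ${\cal K}'$. Thus $\delta\le2^{k_1+4k_2-t}$.

(b) Draw $v$ elements of $\cS_n$ independently and uniformly. By the preceding proof of Theorem~\ref{thm:all}(b), everything that a Clifford circuit of depth $D$ measures commutes with $t$ strings on the data qubits, each of weight at most $2^D$, which impose independent conditions on the group. There are at most $(3n+1)^{2^Dt}$ such tuples. For each tuple, the probability that at least $j$ of the drawn elements satisfy its conditions is at most $(v2^{-t})^j\le2^{-jt/2}$. For $j>2^{D+1}\log_2(3n+1)$ the union bound is less than $1$. So for some list, no such circuit measures $j$ of its elements.
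\end{proof}

\section{The nine-chip device}\label{sec:C}

\begin{proof}[Proof of Theorem~\ref{thm:chips}]
Take $m\gg\ell$ and $o=o'$, and use coordinates relative to $o$. Extend the legs to three paths $\pi_1,\pi_2,\pi_3$ on the dual lattice that end at $(2\ell,2\ell)$. The first two continue from $o_1$ and $o_2$ in a straight line. The third continues from $o_3$ via $(4\ell,-2\ell)$ and $(4\ell,2\ell)$.

Keep only the qubits in the nine rectangular arrays $\pi_i\times\pi_j$, which are the chips. Couple any two of these qubits that are at distance at most $3$. Different paths come this close only near their common endpoints, so different chips are coupled only near their rims.

Restrict $L$, and the columns of $H$, to the retained qubits, and define $P(a)$ and $\kappa$ with the restricted matrix. The hypothesis of Lemma~\ref{lm:phase} still holds. So does Lemma~\ref{lm:junction}, because the junction lies on the chips and the numbers $\sigma_{ij}^TL\hat\sigma_{ij}$ are unchanged.

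The sets $\hat\pi_i=\sum_{i'\ne i}\pi_{i'}$ satisfy $d\hat\pi_i=0$. Hence the products $\hat\pi_i\times\hat\pi_j$ span a four-dimensional space of sets $a$ with $da=0$. Its nonzero elements give the fifteen observables $P(a)$. The circuit of Sec.~\ref{sec:A} measures them at constant depth and uses only the available couplers.

Suppose that a Clifford circuit of depth $D\le c\ell$ on this device measures all fifteen. By Lemma~\ref{lm:junction}, $Y_u\ne0$ for some $u$. Both $\kappa(K_u)$ and $\kappa(J_u)$ lie in the ball of radius $3D+2$ around the site of $u$. Since $Y_u\neq0$, the projection of this ball to each plane meets two different legs. The legs diverge linearly, so for small $c$ both projections lie within distance $\ell$ of $o$. In that region $\pi_i$ and $\gamma_i$ coincide. Therefore
\[
\hat\sigma_{ij}\cdot\kappa(K_u)=\omega\big(P(\hat\pi_i\times\hat\pi_j),K_u\big)=0\qquad\text{for all }i,j,
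\]
which contradicts $Y_u\ne0$.

On $k$ disjoint copies a circuit is a tensor product, and each factor measures a proper subgroup. So the measured fraction is at most $2^{-k}$.
\end{proof}

\section{Clifford circuits from symmetries on the square lattice}\label{sec:D}

\subsection{States of finite range}

For a set of sites $A$, let $A^{+s}$ be its neighbourhood of radius $s$. A state $\psi=U|0\rangle$ has {\it range} $r\ge1$ if conjugation by $U$ and by $U^\dagger$ enlarges supports by at most $r$. Circuits of depth $D$ give range $D$. The reduced state of $\psi$ on a union of sets at mutual distance greater than $2r$ is a product state.

Put $\Pi_A=U|0\rangle\langle0|_AU^\dagger$, which acts on $A^{+r}$. For a Pauli string $P$ put $\phi_P=U^\dagger PU|0\rangle$. This state has range $2r$, and its reduced state on $A$ depends only on the restriction of $P$ to $A^{+r}$. For a site $x$, let
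\[
\nu_x(P)=\|P\rho_BP-\rho_B\|_1,\qquad B=\{x\}^{+10r},
\]
where $\rho_B$ is the reduced state of $\psi$ and $P$ is restricted to $B$. The triangle inequality gives $\nu_x(P+P')\le\nu_x(P)+\nu_x(P')$.

\begin{lemma}\label{lm:basic}
Let $B=\{x\}^{+10r}$.
\begin{enumerate}
\item[(i)] $\nu_x(P)\le2\|(1-\Pi_{B^{+r}})P\psi\|$.
\item[(ii)] If $A^{+5r}\subseteq B$ and $\nu_x(P)\le\eta\le1/2$, then $\|(1-\Pi_A)P\psi\|\le2\eta$.
\item[(iii)] Let $E_1,E_2,\dots$ be sets at mutual distance greater than $4r$, and suppose that $\|(1-\Pi_{\{x'\}})P\psi\|\le2\eta$ at all sites $x'$ outside them. Then there are unitaries $G_i$ on $E_i^{+r}$, called {\it caps}, such that $(\prod_iG_i)P\psi$ is within $O(\eta\sqrt n)$ of $\psi$ up to a phase. The cap $G_i$ depends only on the restriction of $P$ to $E_i^{+r}$, and it is the identity if that restriction is trivial.
\end{enumerate}
\end{lemma}

\begin{proof}
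(i) The normalized vector $\Pi_{B^{+r}}P\psi$ has reduced state $\rho_B$ on $B$. Its distance from $P\psi$ in trace norm is the stated bound. If the vector vanishes, the bound is trivial.

(ii) Put $M=U^\dagger PU$, $N=1-|0\rangle\langle0|_A$ and $p=\langle\phi_P|N|\phi_P\rangle$. The projector $\Gamma=M|0\rangle\langle0|_{A^{+2r}}M^\dagger$ acts on $A^{+4r}$ and fixes $\phi_P$. Since $M^\dagger NM$ acts on $A^{+2r}$, we have $\Gamma N\Gamma=p\Gamma$. Let $\varrho$ be the reduced state of $\phi_P$ on $A^{+4r}$, and put $\zeta=\varrho|0\rangle$. Then $\Gamma\zeta=\zeta$, so $\|N\zeta\|=\sqrt p\,\|\zeta\|$. Conjugation by $U$ maps observables on $A^{+4r}$ into $B$, so $\|\varrho-|0\rangle\langle0|\|_1\le\eta$. Hence $\|N\zeta\|\le\eta$ and $\|\zeta\|\ge1-\eta$, which gives $\sqrt p\le2\eta$.

(iii) In the state $\phi_P$, all sites outside the $E_i$ are in $|0\rangle$ with probability at least $1-4\eta^2n$. So the reduced state on $\bigcup_iE_i$, which is a product, has an eigenvalue of at least this size. For each $i$, take a unitary on $E_i$ that rotates a leading eigenvector of the $i$th factor to $|0\rangle$, choosing the identity if that factor is $|0\rangle\langle0|$. After these rotations, all sites are in $|0\rangle$ with probability at least $1-8\eta^2n$. Conjugating the rotations by $U$ gives the caps.
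\end{proof}

We call a subspace $T$ of Pauli strings an {\it $(r,\eta)$-symmetry off $F$} if there is a state of range $r$ with $\nu_x(P)\le\eta$ for all $P\in T$ and all $x\notin F^{+100r}$. The rest of this section proves the following.

\begin{lemma}\label{lm:planar}
Let $T$ be an $(r,\eta)$-symmetry off a set $F$ of at most $k$ sites, with $\eta\le c/\sqrt n$. Suppose that the restriction of $T$ to $Z=F^{+101r}$ has dimension at most one. Then a Clifford circuit of depth $O(q(k+1)^2r^2)$, with $O(q)$ further uninitialised spare qubits per site, measures all of $T$.
\end{lemma}

Theorem~\ref{thm:plane}(a) follows at once. If a circuit $U_0$ measures $\cS$, then $U_0^\dagger|0\rangle$ is an eigenvector of every string in the span of $\cS$. This span is thus a $(D,0)$-symmetry off the empty set.

\subsection{Cells and local sections}

Put $\ell=1000(k+1)r$. Every interval of length $\ell$ contains the position of a line that stays at distance greater than $200r$ from $F$. So we can cut the rectangle into {\it cells} along horizontal and vertical lines of this kind, which run between the sites, with gaps between $\ell$ and $3\ell$. If a side of the rectangle has length at most $3\ell$, we do not subdivide it. All cells have the same area up to a constant factor.

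Cell $(x,j)$ lies in column $x$ and row $j$, and the $j$th horizontal cut separates rows $j$ and $j+1$. Let the {\it band} $I_j$ consist of the sites within $10r$ of this cut. Let the {\it strip} $R_j$ be row $j$ together with its adjacent bands.

For a band or strip $R$, let $\cT(R)$ be the space of strings supported on $R$ that agree with some element of $T$ on the part of $R$ in any one or two consecutive columns. Restriction maps $T$ to $\cT(R_j)$, and maps $\cT(R_j)$ to $\cT(I_{j-1})$ and $\cT(I_j)$.

For $\cC=\cT(R)$, let $\cC_{<x}$ and $\cC_{>x}$ be the subspaces supported to the left and to the right of column $x$. An element that vanishes on column $x$ is the sum of its left and right parts, and both lie in $\cC$. This gives the following property of alternating forms on $\cC$:
\begin{equation}\label{eq:markov}
\text{if the radical contains $\cC_{<x}$ and $\cC_{>x'}$, with $x\le x'$, the form depends only on columns $x,\dots,x'$.}
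\end{equation}

Let $P\in\cT(R)$. Consider a site outside $F^{+100r}$ and farther than $r$ from the horizontal edges of $R$, where edges on the border of the device do not count. On the $r$-neighbourhood of this site, $P$ agrees with an element of $T$. By Lemma~\ref{lm:basic}(ii), the hypothesis of Lemma~\ref{lm:basic}(iii) holds there. It holds trivially at sites farther than $r$ from $R$. So $P$ has a cap $G^-$ within $2r$ of the lower edge and a cap $G^+$ within $2r$ of the upper edge. For a strip there is one more cap for each cell of its row, acting on the part of $Z$ in that cell. Bands do not meet $Z$.

\subsection{The commutation form of a cut}

We write $\approx$ for equality up to an error $O(\eta\sqrt n)$. Only a bounded number of such errors are added in any one relation, so they stay below any fixed constant when $c$ is small.

Fix a band $I_j$, and split $P\in\cT(I_j)$ into its parts $P_-$ below and $P_+$ above the cut. A {\it completion} of $P$ is a pair of unitaries $b=G^-P_-$ and $a=G^+P_+$ with $ab\psi\approx\psi$, where $G^\mp$ act within $2r$ of the lower and upper edges of the band. The caps provide a completion, after absorbing a phase. The unitaries $b$ and $a$ act on opposite sides of the cut. Completions have three properties.
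\begin{enumerate}
\item Products of completions are completions of the sum of the strings, and the inverse of a completion of $P$ is a completion of $P$. This holds because conjugation by a Pauli string preserves supports.
\item If $(b,a)$ and $(\tilde b,\tilde a)$ complete the same string, then $\tilde b\psi\approx e^{i\vartheta}b\psi$ for some $\vartheta$. Indeed, $b^\dagger\tilde b$ and $a^\dagger\tilde a$ act near opposite edges, and their product approximately fixes $\psi$. Its expectation value factorizes, so $|\langle\psi|b^\dagger\tilde b|\psi\rangle|\ge1-O(\eta^2n)$.
\item If unitaries $u,u'$ below the cut satisfy $u\psi\approx u'\psi$, then $ub\psi\approx u'b\psi$. Indeed, $ub\psi\approx ua^\dagger\psi=a^\dagger u\psi$, and likewise for $u'$.
\end{enumerate}

Let $(b,a)$ and $(b',a')$ complete $P$ and $P'$. Both orders of their product complete $P+P'$, so
\[
bb'\psi\approx\theta(P,P')\,b'b\psi
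\]
for a phase $\theta(P,P')$. By properties 2 and 3, this phase is approximately independent of the completions. Moving two factors past $b'$ in turn gives $\theta(P+P'',P')\approx\theta(P,P')\theta(P'',P')$, and the same holds in the second argument. Also $\theta(P,P)\approx1$ and $\theta(0,P')\approx1$. Hence $\theta^2\approx1$, and rounding defines an exact alternating bilinear form $\Omega_j$ on $\cT(I_j)$ with $\theta\approx(-1)^{\Omega_j}$.

By property 3, the group commutator of $b$ and $b'$ acts on $\psi$ approximately as $(-1)^{\Omega_j(P,P')}$. The commutator of $ab$ and $a'b'$ approximately fixes $\psi$, so the commutator of $a$ and $a'$ gives the same sign. At the top and bottom of the device we set $\Omega_j=0$.

We need two facts about these forms. First, for $\cC=\cT(I_j)$,
\begin{equation}\label{eq:far}
\Omega_j(\cC_{<x},\cC_{>x})=0\qquad\text{for every }x .
\end{equation}
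To see this, restrict the sets $E_i$ in Lemma~\ref{lm:basic}(iii) to sites within $r$ of the support of the string. The resulting completions of strings on opposite sides of column $x$ have disjoint supports.

Second, let $\omega_{x,j}$ be the commutation form of the restrictions to cell $(x,j)$. Then
\begin{equation}\label{eq:strip}
\sum\nolimits_x\omega_{x,j}=\Omega_{j-1}+\Omega_j\qquad\text{on }\cT(R_j).
\end{equation}
To see this, apply all caps to $P\in\cT(R_j)$. The result has $\psi$ as an approximate eigenvector and factorizes as $b\otimes M_P\otimes a$, with $M_P$ acting on row $j$. Caps depend only locally on $P$. So, up to phases, $b$ belongs to a completion at cut $j-1$ and $a$ to a completion at cut $j$. On the part of $Z$ in any cell, $P$ is either trivial or one fixed string, and $M_P$ is accordingly the identity or one fixed unitary. Elsewhere in the row, $M_P$ equals $P$. Thus $M_P$ and $M_{P'}$ commute up to the sign $(-1)^{\sum_x\omega_{x,j}(P,P')}$. The commutator of the two capped strings approximately fixes $\psi$, so the three signs multiply to $1$. This is Eq.~\eqref{eq:strip}.

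\subsection{Splitting into local forms}

We claim that $\Omega_j=\sum_xf_{x,j}$, where $f_{x,j}$ is an alternating form on $\cC=\cT(I_j)$ that depends only on columns $x$ and $x+1$. Start with $\Omega^{(1)}=\Omega_j$. Suppose that $\Omega^{(x)}$ has $\cC_{<x}$ in its radical and satisfies Eq.~\eqref{eq:far} for all columns after $x$. Choose a projection $\pi$ onto $\cC_{<x+1}$ that annihilates $\cC_{>x+1}$, and put
\[
\Omega^{(x+1)}(P,P')=\Omega^{(x)}(P-\pi P,P'-\pi P'),\qquad f_{x,j}=\Omega^{(x)}-\Omega^{(x+1)}.
\]
For $P\in\cC_{<x}$ both terms of $f_{x,j}(P,P')$ vanish. For $P\in\cC_{>x+1}$ we have $f_{x,j}(P,P')=\Omega^{(x)}(P,\pi P')=0$. By~\eqref{eq:markov}, $f_{x,j}$ depends only on columns $x$ and $x+1$. The second observation also shows that $\Omega^{(x+1)}$ inherits Eq.~\eqref{eq:far} for later columns, and its radical contains $\cC_{<x+1}$ by definition. After the last column the remainder is zero, which proves the claim.

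Now work on $\cC=\cT(R_j)$ and put
\[
g_{x,j}=\sum_{x'\le x}\big(\omega_{x',j}+f_{x',j-1}+f_{x',j}\big).
\]
The radical of this form contains $\cC_{>x+1}$. By Eq.~\eqref{eq:strip}, it equals the same sum over $x'>x$, so its radical also contains $\cC_{<x+1}$. By~\eqref{eq:markov}, it depends only on column $x+1$. It vanishes for $x=0$ and for the last column. Restricting to $T$, we obtain
\begin{equation}\label{eq:flow}
\omega_{x,j}=f_{x,j-1}+f_{x,j}+g_{x-1,j}+g_{x,j}.
\end{equation}
Thus every side shared by two cells carries an alternating form that depends on $O(1)$ nearby cells, and the form of each cell is the sum of the forms on its sides.

\subsection{The Clifford circuit}

Write the form on each side as a sum of terms $\lambda\wedge\mu$, where $(\lambda\wedge\mu)(P,P')=\lambda(P)\mu(P')+\mu(P)\lambda(P')$. Here $\lambda=\omega(\cdot,Q)$ and $\mu=\omega(\cdot,Q')$ for Pauli strings $Q,Q'$ on the nearby cells. The number of terms is at most the number of qubits in those cells. For each term, reserve two new spare qubits, one in each of the two cells that share the side. This takes $O(q)$ qubits per site.

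For commuting Pauli strings $Q$ and $A$, the Clifford gate $(1+Q+A-QA)/2$ maps $P$ to $PA^{\omega(P,Q)}Q^{\omega(P,A)}$ up to a phase. For each term, apply this gate for $(Q,X\otimes X)$ and then for $(Q',Z\otimes Z)$, with the second entries acting on the reserved pair. Since $X\otimes X$ and $Z\otimes Z$ commute, a string $P\in T$ is unchanged on the original qubits. On each of the two reserved qubits it acquires the factor $X^{\lambda(P)}Z^{\mu(P)}$. This adds $\lambda\wedge\mu$ to the commutation form of both cells.

By Eq.~\eqref{eq:flow}, after all these gates the strings in $T$ commute within every cell. One Clifford unitary per cell then diagonalizes them. No assumption on the state of the spare qubits has been used.

The whole circuit consists of $O(1)$ layers of Clifford unitaries on disjoint rectangles, each with $O(q\ell^2)$ qubits. Any Clifford unitary on $p$ qubits along a path has a nearest-neighbour Clifford circuit of depth $O(p)$~\cite{MR}. So the total depth is $O(q\ell^2)$, and Lemma~\ref{lm:planar} is proved. \hfill$\square$

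\section{From large expectation values to symmetries}\label{sec:E}

\subsection{Improving an approximate symmetry}

\begin{lemma}\label{lm:newton}
There are absolute constants $C_1,C_2\ge2$ such that every $(r,\eta)$-symmetry off $F$ with $\eta\le1/2$ is also a $(C_1r,C_2\eta^2)$-symmetry off $F$.
\end{lemma}

\begin{proof}
Let $\psi=U|0\rangle$ be the given state. Let $\bar\varrho$ be the average of $|\phi_P\rangle\langle\phi_P|$ over $P\in T$. Then $U\bar\varrho U^\dagger$ is exactly invariant under $T$. We approximate $\bar\varrho$ locally, to second order in $\eta$, by a pure state of range $O(r)$.

Tile the lattice with square blocks of side $4r$, truncated at the border. Call a block $b$ {\it good} if it avoids $F^{+100r}$, and put $N_b=1-|0\rangle\langle0|_b$. By Lemma~\ref{lm:basic}(ii), $\langle\phi_P|N_b|\phi_P\rangle\le4\eta^2$ for good $b$ and all $P\in T$. Two blocks that do not touch, even at a corner, are uncorrelated in each $\phi_P$. For two such good blocks, $\tr(N_bN_{b'}\bar\varrho)\le16\eta^4$.

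For every nonempty set $X$ of pairwise touching good blocks, put $N_X=\prod_{b\in X}N_b$ and
\[
|v_X\rangle=N_X\bar\varrho_X|0\rangle_X,\qquad V_X=\exp\big(|v_X\rangle\langle0|_X-|0\rangle_X\langle v_X|\big).
\]
Here $\|v_X\|\le\tr(N_X\bar\varrho)^{1/2}\le2\eta$. Arrange the gates $V_X$ in $O(1)$ layers, and call their product $V$. The state $\psi'=UV|0\rangle$ has range $r'=C_1r$ for an absolute constant $C_1\ge2$.

Let $A$ be a union of $O(1)$ good blocks, and put $|v\rangle=\sum_{X\subseteq A}|v_X\rangle\otimes|0\rangle_{A\setminus X}$. We claim that both $\bar\varrho_A$ and the reduced state of $V|0\rangle$ on $A$ are within $O(\eta^2)$, in trace norm, of
\begin{equation}\label{eq:first}
|0\rangle\langle0|+|v\rangle\langle0|+|0\rangle\langle v| .
\end{equation}
For $V|0\rangle$, expand the $O(1)$ gates in the light cone of $A$ to first order. Terms with $X\not\subseteq A$ vanish under the partial trace, because $v_X$ is orthogonal to $|0\rangle$ on each of its blocks.

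For $\bar\varrho_A$, the compression to the orthogonal complement of $|0\rangle$ is positive and has trace $O(\eta^2)$. Likewise $\langle0|\bar\varrho_A|0\rangle=1-O(\eta^2)$. The remaining entries are given by the vector
\[
(1-|0\rangle\langle0|)\,\bar\varrho_A|0\rangle=\sum_{X}\big(N_X\otimes|0\rangle\langle0|_{A\setminus X}\big)\bar\varrho_A|0\rangle ,
\]
where $X$ runs over all nonempty sets of blocks in $A$. If $X$ contains two blocks that do not touch, its term has norm at most $\tr(N_X\bar\varrho)^{1/2}\le4\eta^2$. Otherwise its term is $|v_X\rangle\otimes|0\rangle+O(\eta^2)$. This is because $\bar\varrho_X-\langle0|_{A\setminus X}\,\bar\varrho_A\,|0\rangle_{A\setminus X}$ is positive and has trace $O(\eta^2)$. The claim follows.

Finally let $x\notin F^{+100r'}$ and $B=\{x\}^{+10r'}$. The set $B^{+r}$ is covered by $O(1)$ good blocks. So the reduced state of $\psi'$ on $B$ is within $O(\eta^2)$ of that of $U\bar\varrho U^\dagger$. The latter is invariant under $T$. Hence $\nu_x(P)\le C_2\eta^2$ for the state $\psi'$ and all $P\in T$.
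\end{proof}

\subsection{Sorting the observables by their defects}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(b)]
Put $\gamma=\delta_D(\cS)/2$ and fix a probability vector $w$. By Eq.~\eqref{eq:delta}, some state $\psi$ of range $r=D$ has $\sum_iw_i\langle S_i\rangle_\psi^2\ge2\gamma$. So the set ${\cal A}=\{S_i:\langle S_i\rangle_\psi^2\ge\gamma\}$ has weight at least $\gamma$. We cover $\cal A$ by a small number of Clifford measurements.

Put $\eta_0=1/(2C_2)$, $d_0=2q(21r)^2$ and $\eta_1=\eta_0/d_0$. Call a site $x$ a {\it defect} of $P$ if $\nu_x(P)>\eta_1$. For $P\in\cal A$, choose a maximal set $F(P)$ of defects at mutual distance greater than $26r$. All defects of $P$ then lie in $F(P)^{+26r}$. The sets $\{x\}^{+11r}$ with $x\in F(P)$ are at mutual distance greater than $4r$, so they are uncorrelated in $\phi_P$. By Lemma~\ref{lm:basic}(i),
\[
\gamma\le|\langle0|\phi_P\rangle|^2\le\prod_{x\in F(P)}\|\Pi_{\{x\}^{+11r}}P\psi\|^2\le(1-\eta_1^2/4)^{|F(P)|}.
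\]
Hence $|F(P)|\le k:=\lceil4\eta_1^{-2}\ln(1/\gamma)\rceil$.

For a set $F$ of at most $k$ sites, let $T_F$ be the span of all $P\in\cal A$ with $F(P)=F$. The Pauli strings on a ball of radius $10r$ form a space of dimension at most $d_0$. So on such a ball, each element of $T_F$ agrees with a sum of at most $d_0$ of these generators. By subadditivity of $\nu_x$, the space $T_F$ is an $(r,\eta_0)$-symmetry off $F$.

After $j$ applications of Lemma~\ref{lm:newton}, the range is $C_1^jr$ and the error is $2^{-2^j}/C_2$. Take $j=\log_2\log_2(2n)+O(1)$. Then $T_F$ is an $(r_*,c/\sqrt n)$-symmetry off $F$, with $r_*=O\big(D\log^C(2n)\big)$.

Now sort the strings $P\in\cal A$ by the set $F=F(P)$ and by their restriction to $Z=F^{+101r_*}$. The number of classes is at most
\[
N_*=(n+1)^k\,4^{qk(203r_*)^2}.
\]
The span of one class lies in $T_F$, and its restriction to $Z$ has dimension at most one. By Lemma~\ref{lm:planar}, one Clifford circuit of depth $O(q(k+1)^2r_*^2)$ measures the whole class. Some class has weight at least $\gamma/N_*$. Since $w$ was arbitrary, the Clifford parameter at this depth is at least $\gamma/N_*$. Both the depth and $\log_2(N_*/\gamma)$ are polynomial in $q$, $D$, $\log n$ and $\log(1/\gamma)$.
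\end{proof}

\end{document}
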